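\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\pr}{\mathrm{pr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sV}{\mathsf{V}}
\newcommand{\TV}{\mathrm{TV}}

\title{When Can an Approximate Sampler Accelerate\\ Exact Markov Chain Monte Carlo?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many approximate posterior samplers return draws but no density. We ask whether every such sampler can be turned into a rapidly mixing transition rule that is exact, in the sense of leaving every target invariant. We work on finite spaces, access the target through density evaluations, and measure cost by non-uniform circuit size. Our first result is unconditional. If an exact rule has large conductance on all targets dominated by the sampler plus one extra state, then a Metropolis--Hastings jump over a fixed, implicit graph does as well on those targets, up to polynomial factors. This covers non-reversible rules, and growing graphs that preserve global balance at each iteration. We then characterize the general problem. Every sampler admits an efficient exact rule with inverse-polynomial conductance on the targets it dominates if and only if hitting-set generators do not exist. If sets of probability below $\epsilon$ may be ignored, and the number of evaluations per step grows as a power of $1/\epsilon$ less than one, the same holds with one-way functions in place of hitting-set generators. Lastly, under a standard assumption on bilinear groups, no exact polynomial-time algorithm mixes on an explicit family of two-model posteriors, even when given the code of the density, its normalizing constant, and the code of a sampler with exponentially small relative error.
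\end{abstract}

\noindent{\it Keywords:} Conductance, Global Balance, Hitting-set Generator, Implicit Proposal, One-way Function.

\section{Introduction}

Markov chain Monte Carlo owes much of its standing to one property. A Metropolis--Hastings step leaves the posterior invariant whatever the posterior is, and however poorly the proposal was chosen. A bad proposal costs time, but it does not introduce bias. Fast approximate samplers offer no such protection, so one would like to use them as proposals. When the approximation has a computable density $q$, this is easy. If the posterior satisfies $\Pi\le Cq$, the independence sampler converges at rate $(1-1/C)^t$ in any dimension \citep{mengersen1996}. Normalizing flows are used in this way by \citet{gabrie2022}.

The density is often unavailable. The draws may come from a generative network, a randomized optimizer or a short pilot chain. One remedy is to learn the missing ratio with a classifier \citep{turner2019,neklyudov2019}, which gives up exact invariance. Another is to work with the internal randomness of the sampler, by proposing how the current state might have been generated \citep{storvik2011,lew2022}. Recent corrections of diffusion samplers are of this second type \citep{chen2026,hill2026}. These methods are exact, but each needs a good backward proposal tailored to the sampler.

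\citet{duan2024} set a more ambitious goal: an exact algorithm that can take advantage of any approximate sampler, with no tailoring. They place approximate samples at the nodes of a graph. A jump projects the current state to a node, moves to another node, perturbs its location, and ends with an accept--reject step. Their bound on the acceptance rate requires small balls around the nodes to hold a fixed share of the posterior probability. They also ask whether the graph could grow with the chain, with detailed balance weakened to global balance. These proposals raise a question that does not depend on a particular design. Is the ability to draw from a good approximation, by itself, enough to build a fast and exact Markov chain?

Existing theory gives positive results for structured targets, such as mixtures of a few rapidly mixing components \citep{koehler2024,lee2025}. On the negative side, \citet{risteski2026} prove hardness results for learning to sample from Ising models. Our question is different, because fresh and accurate samples are available at will, and only exactness is at stake. In complexity theory, it is classical that the density of every efficient sampler can be approximated on average precisely when one-way functions do not exist \citep{impagliazzo1989,impagliazzo1990}. Related characterizations hold for compression \citep{hirahara2024}. These results do not settle the question. An approximate density does not give an invariant kernel, and an average-case guarantee does not give conductance. In the other direction, a Markov chain might have no need for the density. For example, when the sampler is uniform on an unknown subgroup, adding or subtracting a fresh draw is an exact move that never uses $q$.

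In this article, we answer the question on finite spaces. The main idea is to test a transition rule on targets that have only two states. Exactness on those targets allows us to extract from the rule a proposal that dominates $q$, together with an unbiased estimator of its probabilities. We call this pair a certificate. Conversely, every certificate defines a graph jump. It follows that graph jumps are optimal up to polynomial factors, in the worst case over the targets dominated by $q$ and one extra state (Theorem~\ref{thm:complete}). We then identify the assumptions under which all samplers have efficient certificates (Theorems~\ref{thm:gap} and~\ref{thm:owf}), and construct targets on which no choice of graph helps if one-way functions exist (Theorem~\ref{thm:trap}). The reconstruction argument in the positive half of Theorem~\ref{thm:gap} is due to \citet{hirahara2018,hirahara2020}. To our knowledge, the reduction from arbitrary exact rules to certificates, and the resulting characterizations of Markov chain Monte Carlo, are new.

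\section{Method}

Let $\Theta=\{0,1\}^p$, which represents a discrete parameter or a parameter stored in finite precision. A \emph{target} is a nonzero function $f:\Theta\to\{0,1,\ldots,2^b\}$, and the posterior is $\Pi=f/\sum_x f(x)$. A \emph{sampler} is a deterministic circuit $G:\{0,1\}^n\to\Theta$, and $q$ denotes the law of its output on a uniform seed. The size of a circuit is its number of wires, including inputs and outputs, and is taken to be at least $2$. For a sampler of size $s$, we use precision $b=s$ unless stated otherwise.

A randomized circuit may also contain coin gates, which take integers $0\le u\le v$ with $v\ge1$ and return $1$ with probability $u/v$. A coin gate can be simulated exactly with two fair bits on average, or to within $2^{-k}$ with $k$ fair bits.

\subsection{Valid Transition Rules}

A \emph{rule} is a randomized circuit that receives the current state, evaluates $f$ at no more than $T\ge1$ adaptively chosen states, and returns a state. On each target it induces a transition kernel $\Q$. The rule is \emph{valid} if
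\begin{equation}\label{eq:valid}
\Pi\Q=\Pi\qquad\text{for every target } f .
\end{equation}
This is our meaning of exactness. Reversibility is not required, and the rule may contain the code of $G$ and any stored data. A valid rule never leaves the support of $f$.

A Metropolis--Hastings step over a stored graph is a valid rule with $T=2$. The definition also covers algorithms with memory. Suppose an algorithm builds a graph, and then keeps enlarging it with the states that it visits. Call it \emph{globally balanced} if, for every target, $\theta^0\sim\Pi$ implies $\theta^t\sim\Pi$ for all $t$. The map from $\theta^0$ to $\theta^t$ is then a single valid rule, whose $T$ counts all evaluations made so far.

\begin{remark}
A requirement such as \eqref{eq:valid}, which has force at finite times, is needed for the question to make sense. An algorithm that reports approximate samples for $2^p$ iterations and then enumerates $\Theta$ is asymptotically exact, but has corrected nothing in any feasible run.
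\end{remark}

We measure mixing by the flow $\Phi(A)=\sum_{x\in A}\Pi(x)\Q(x,A^c)$ and the quantity
\[
\psi_\mu=\inf\{\Phi(A)/\Pi(A):\ \mu<\Pi(A)\le 1/2\},
\]
which is set to $1$ if there is no such $A$. Thus $\psi_0$ is the conductance, and $\psi_\mu$ disregards sets of probability at most $\mu$, in the spirit of \citet{lovasz1993}. Our benchmark is the independence sampler that one would run if $q$ were known. From a state with $f(x)>0$, it proposes and accepts $x'$ with probability
\[
\I(x,x')=\min\{q(x'),\ q(x)f(x')/f(x)\}.
\]
If $\Pi\le Cq$, then $\I(x,x')\ge \Pi(x')/C$.

\subsection{Graph Jump Based on a Certificate}

A \emph{certificate} with integer overhead $M\ge 1$ consists of randomized circuits $(\sP_l,\sV_l)$ for $l=0,\ldots,n$, none of which evaluates $f$. The circuit $\sP_l$ has no input, and either returns a state or fails. The circuit $\sV_l$ accepts a state $x$ with some probability $v_l(x)$. We require
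\begin{equation}\label{eq:cert}
\pr(\sP_l=x)=\frac{v_l(x)}{M2^l}\qquad\text{for all } x \text{ and } l.
\end{equation}
So $\sV_l$ provides an unbiased estimator of the probabilities of $\sP_l$. When $q(x)>0$, define the level $l(x)=\lceil\log_2\{1/q(x)\}\rceil\in\{0,\ldots,n\}$, which satisfies
\begin{equation}\label{eq:level}
q(x)/2<2^{-l(x)}\le q(x).
\end{equation}
The certificate has \emph{strength} $\sigma$ on a subset $\B$ of the support of $q$ if $v_{l(x)}(x)\ge\sigma$ for all $x\in\B$.

Given a certificate, the \emph{graph jump} from $\theta^t$ has the following steps. It stays at $\theta^t$ if any step fails or if $f(\theta^t)=0$.
\begin{enumerate}
\item (Enter the graph) Draw $l$ uniformly from $\{0,\ldots,n\}$, and check that $\sV_l$ accepts $\theta^t$.
\item (Leave the graph) Draw $l'$ uniformly from $\{0,\ldots,n\}$, and draw $\theta^*$ from $\sP_{l'}$.
\item (Accept or reject) Move to $\theta^*$ with probability $\min\{1,\,2^{l'-l}f(\theta^*)/f(\theta^t)\}$.
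\end{enumerate}
This is an auxiliary-variable Metropolis--Hastings step in the sense of \citet{storvik2011}, and it has $T=2$. Following \citet{duan2024}, one can mix it with any $\Pi$-invariant baseline kernel $\mathcal K$, to form $\mathcal R=w\Q+(1-w)\mathcal K$.

\begin{theorem}\label{thm:jump}
For every certificate and every target, the graph jump satisfies detailed balance. If the certificate has strength $\sigma$ on $\B$, then for $x,x'\in\B$ with $f(x)>0$,
\[
\Q(x,x')\ge\gamma\,\I(x,x'),\qquad \gamma=\frac{\sigma^2}{2M(n+1)^2}.
\]
If $\B$ is the whole support of $q$ and $\Pi\le Cq$, then $\|\mathcal R^t(x,\cdot)-\Pi\|_{\TV}\le(1-w\gamma/C)^t$ whenever $f(x)>0$.
\end{theorem}

\subsection{Choice of Projection and Relaxation}\label{sec:code}

The following construction explains the name. Let $M2^l=2^k$, and take $\{0,1\}^k$ as the node set at level $l$. Draw a random projection $\mathbb N:\Theta\to\{0,1\}^k$. Let $\mathsf D$ be any randomized procedure that, given $\mathbb N$ and a node, returns a state. Define the two circuits as follows.
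\begin{itemize}
\item $\sV_l(x)$ runs $\mathsf D$ on the node $\mathbb N(x)$, and accepts if the result is $x$.
\item $\sP_l$ runs $\mathsf D$ on a uniform node $j$ to get $x$. It returns $x$ if $\mathbb N(x)=j$, and fails otherwise.
\end{itemize}
Since $\sP_l$ can return $x$ only from the node $\mathbb N(x)$, identity \eqref{eq:cert} holds for every $\mathsf D$. An unreliable $\mathsf D$ lowers the strength but cannot bias the chain.

In \citet{duan2024}, $\mathbb N$ is the nearest stored sample and $\mathsf D$ is the relaxation around it. The test $\mathbb N(x)=j$ is the indicator in their acceptance probability. Here the nodes are not stored, so there can be exponentially many of them. For our positive results, we use $\mathbb N(x)=Hx$ with $H$ a uniform $k\times p$ matrix over $\F_2$.

\section{Theoretical Results}

We will often add one state $\circ$ to the space, and write $\Theta_\circ=\Theta\cup\{\circ\}$. It is encoded with one more bit, and unused strings have weight zero. One may regard $\circ$ as a null model and $\Theta$ as the parameter space of an alternative. Let $G_\circ$ be the sampler that uses one more seed bit to choose between $\circ$ and $G$. Its law is $q_\circ=(q+\delta_\circ)/2$.

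\subsection{Reduction of Valid Rules to Graph Jumps}

Our first main result needs no computational assumption and applies to each sampler separately.

\begin{theorem}\label{thm:complete}
Let $b\ge n$, $\mu\ge0$ and $\psi\in(0,1]$. Suppose that a valid rule on $\Theta_\circ$, with size $S$ and $T$ evaluations, has $\psi_\mu\ge\psi$ on every target with $\Pi\le 2q_\circ$. Then there is a certificate for $q$, of size polynomial in $S$, with overhead $T$ and with strength $\psi/4$ on a set $\B$ such that
\[
q(\B)\ge 1-32\,T\mu/\psi .
\]
Moreover, there is a graph jump on $\Theta_\circ$, of size polynomial in $S$, that satisfies on every target
\[
\Q(x,x')\ge\frac{\psi^2}{32\,T(n+2)^2}\,\I(x,x')\qquad \text{for } x,x'\in\B\cup\{\circ\}\text{ with } f(x)>0,
\]
where $\I$ is formed from $q_\circ$. When $\mu=0$, the set $\B$ is the whole support of $q$.
\end{theorem}

Hence a rule that exploits the sampler on all of these targets already contains a dominating proposal whose density can be estimated without bias. The subgroup example in the introduction is consistent with this. Translations move freely within the subgroup, but they never move between the subgroup and $\circ$.

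\begin{remark}\label{rm:grow}
Theorem~\ref{thm:complete} limits the benefit of a growing graph. Consider a globally balanced algorithm that uses $T$ evaluations in total. Suppose it comes within total variation distance $1/4$ of each target with $\Pi\le2q_\circ$, from every state in the support. Viewed as one rule, it has $\psi_0\ge1/4$. There is then a memoryless, reversible graph jump that mixes on all these targets in $O(Tn^2)$ steps. In the worst case over this class, growth and non-reversibility save at most a factor $O(n^2)$ in density evaluations.
\end{remark}

\subsection{Conductance for Every Sampler}

We next determine when such rules exist for all samplers. Consider two statements about circuits.
\begin{itemize}
\item[(H)] There is a constant $a$ with the following property. For every deterministic circuit $\Gamma:\{0,1\}^n\to\{0,1\}^{n+1}$ of size $s$, some deterministic circuit of size at most $s^a$ accepts at least a fraction $s^{-a}$ of $\{0,1\}^{n+1}$, and accepts no output of $\Gamma$.
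\item[(O)] There is a constant $a$ with the following property. For every deterministic circuit $\Gamma$ of size $s$ and integer $J\ge2$, some circuit of size at most $(sJ)^a$ finds a preimage of $\Gamma(u)$ with probability at least $1-1/J$, when $u$ is uniform.
\end{itemize}
Statement (H) says that hitting-set generators do not exist, and (O) says that one-way functions do not exist. These are non-uniform, infinitely-often versions of the two notions; see \citet{ostrovsky1993} and \citet{nanashima2021} for the related auxiliary-input versions. Both statements hold if NP has polynomial-size circuits, and both are widely believed to be false.

A circuit is \emph{$(S,\eta)$-pseudorandom} if no randomized circuit of size at most $S$ distinguishes its output from a uniform string with advantage greater than $\eta$. We use the following consequence of the reductions of \citet{yao1982} and \citet{hastad1999}.
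\begin{itemize}
\item[(P)] If (O) is false, then for every constant $c$ there is a circuit $\Gamma:\{0,1\}^n\to\{0,1\}^{2n}$, of some size $s$, that is $(s^c,s^{-c})$-pseudorandom.
\end{itemize}
In particular, (H) implies (O).

\begin{theorem}\label{thm:gap}
The following are equivalent.
\begin{enumerate}
\item[(i)] Statement (H) holds.
\item[(ii)] For some constant $a$, every sampler of size $s$ has a graph jump of size at most $s^a$ such that $\Q(x,x')\ge s^{-a}\I(x,x')$, for every target and all $x,x'$ with $f(x)>0$.
\item[(iii)] For some constant $a$, every sampler of size $s$ has a valid rule of size at most $s^a$ with $\psi_0\ge s^{-a}$ on every target such that $\Pi\le2q$.
\end{enumerate}
\end{theorem}

Statement (iii) is a weak form of the goal of \citet{duan2024}. The rule may be designed from the code of the sampler, may evaluate the density polynomially often, and has to mix only when the benchmark converges at rate $2^{-t}$. Even this is impossible if one-way functions exist. On the other hand, it cannot be refuted without proving that NP lacks polynomial-size circuits.

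\subsection{Mixing to a Prescribed Accuracy}

Conductance is sensitive to sets of very small probability. Also, one might hope to do better by tuning the graph to the posterior at hand. The next result addresses both points. Its target is fixed before the rule is chosen, so the graph may be optimized with complete knowledge of the posterior and unlimited computing time.

\begin{theorem}\label{thm:trap}
There is an absolute constant $c_0$ such that the following holds. Let $S,T,N$ be positive integers, let $b\ge n$, and let $G:\{0,1\}^n\to\Theta=\{0,1\}^{2n}$ be $\big((S+n+N)^{c_0},\eta\big)$-pseudorandom. There is a target on $\Theta_\circ$ with
\[
\Pi\le2q_\circ,\qquad 1/(8N)\le\Pi(\Theta)\le1/2,
\]
on which every valid rule of size at most $S$, with at most $T$ evaluations, has
\[
\Phi(\Theta)\le12\,\eta\,\{1+(n+1)/N\}^{T+1}.
\]
If $N=1$, the target also satisfies $\Pi\ge q_\circ/2$.
\end{theorem}

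A chain started at $\circ$ leaves within $t$ steps with probability at most $2t\Phi(\Theta)$. Two cases are of interest when $\eta$ is negligible. With $N=1$ and $T=2$, the sampler is correct to within a factor of two at every state. Yet no polynomial-size Metropolis--Hastings step, over any graph, brings the total variation error below $1/9$ in polynomial time. With $N=(n+1)(T+1)$, a globally balanced algorithm that uses $T$ evaluations in total has error of order at least $1/(nT)$. The error of the benchmark decays exponentially in $T$.

\begin{theorem}\label{thm:owf}
The following are equivalent.
\begin{enumerate}
\item[(i)] Statement (O) holds.
\item[(ii)] For some constant $a$, every sampler of size $s$ and every integer $J\ge2$ have a graph jump of size at most $(sJ)^a$ and a set $\B$ with $q(\B)\ge1-1/J$, such that
\[
\Q(x,x')\ge\I(x,x')/\{256(n+1)^3\}
\]
for every target and all $x,x'\in\B$ with $f(x)>0$.
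\item[(iii)] For some integer $a\ge1$, every sampler of size $s$, every integer $J\ge2$ and every target with $\Pi\le2q$ have a valid rule of size at most $(sJ)^a$, with at most $s^aJ^{1-1/a}$ evaluations, such that $\psi_{1/J}\ge(sJ)^{-a}$ on that target.
\end{enumerate}
\end{theorem}

\section{Application: Model Choice with an Explicit Density}

So far, a rule sees the target only through evaluations. In probabilistic programming, the inference algorithm can also read the code of the density. We show that a general-purpose algorithm still fails in this setting, under a more specific assumption.

Let $\mathbb G_1,\mathbb G_2,\mathbb G_3$ be groups of $n$-bit prime order $r$, generated in polynomial time. We assume unique and efficiently recognizable encodings, efficient group operations, and an efficient nondegenerate bilinear map $e:\mathbb G_1\times\mathbb G_2\to\mathbb G_3$. For a generator $g_i$ of $\mathbb G_i$, write $[u]_i=g_i^u$, applied entrywise to arrays. The symmetric external Diffie--Hellman (SXDH) assumption concerns independent uniform $u,u',u''\in\mathbb Z_r$. It states that, for $i=1$ and $i=2$, no polynomial-time algorithm distinguishes $[u,u',uu']_i$ from $[u,u',u'']_i$ with more than negligible advantage. Negligible means $O(n^{-c})$ for every $c$.

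Consider a spike-and-slab posterior with slab $\Theta=\mathbb G_1^3$. Draw $k\in\mathbb Z_r^2$ uniformly, and put
\[
f([x]_1,[t]_1)=1(t=k^{\rm T}x)\quad(x\in\mathbb Z_r^2,\ t\in\mathbb Z_r),\qquad f(\circ)=r^2 .
\]
A circuit that contains $[k]_2$ evaluates $f$ by means of $e$. The normalizing constant is $Z=2r^2$, and each model has probability $1/2$. Next draw
\[
A=\begin{pmatrix}1&a_1\\a_2&a_3\end{pmatrix}
\]
uniformly among the invertible matrices of this form. The sampler $G$ contains $[A]_1$ and $[k^{\rm T}A]_1$. With probability $1/2$ it returns $\circ$. Otherwise it returns $([Az]_1,[k^{\rm T}Az]_1)$, where each coordinate of $z$ is a uniform $3n$-bit integer reduced modulo $r$. For $n\ge2$, its law is within a factor $1\pm2^{-n}$ of $\Pi$ at every state.

\begin{theorem}\label{thm:explicit}
Assume SXDH and let $\eta\ge0$. Consider a randomized polynomial-time algorithm that reads a sampler circuit, a density circuit, the normalizing constant and a state, and returns a state. Suppose its kernel satisfies $\|\Pi\Q-\Pi\|_{\TV}\le\eta$ for every sampler and density. Then on the random instance above, $\E\,\Q(\circ,\Theta)$ is at most $2\eta$ plus a negligible function of $n$.
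\end{theorem}

The theorem applies to the entire run of any globally balanced polynomial-time algorithm. Movement within the slab is easy, since multiplying by a fresh slab draw preserves $f$ and nearly randomizes the state. Movement between the models fails because the algorithm cannot tell this excellent sampler from a very poor one, and it must remain correct for both.

\section{Discussion}

Under standard cryptographic assumptions, no efficient valid method can exploit every approximate sampler. Theorems~\ref{thm:jump} and~\ref{thm:complete} identify the additional ingredient that a sampler needs, if it is to serve all the targets that it dominates in the presence of a null model. Section~\ref{sec:code} shows one way to supply it: a short code for the states, with a decoder that succeeds reasonably often. Since no guarantee on the decoder is needed for exactness, it can be learned or heuristic.

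Our results have several limits. The lower bounds concern constructed examples, and say nothing against graph jumps on well-structured posteriors. The target in Theorem~\ref{thm:trap} is not claimed to have an efficiently computable density, which is why Theorem~\ref{thm:explicit} uses a more specific assumption. We treat finite spaces only. We do not cover adaptive algorithms that are exact only in the limit, or pseudo-marginal chains \citep{andrieu2009} whose auxiliary variable cannot be drawn efficiently given $\theta$. Lastly, we do not know whether the restriction on the number of evaluations in Theorem~\ref{thm:owf}(iii) can be removed.

\appendix

\section{Proof of Theorems}

\subsection{Proof of Theorem~\ref{thm:jump}}

\begin{proof}
Let $\Q_{\rm acc}(x,x')$ be the probability that the jump from $x$ proposes and accepts $x'$. By \eqref{eq:cert},
\[
f(x)\Q_{\rm acc}(x,x')=\frac{1}{M(n+1)^2}\sum_{l,l'}v_l(x)v_{l'}(x')\min\{2^{-l'}f(x),\,2^{-l}f(x')\}.
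\]
The right side is symmetric in $(x,x')$, and $\Q-\Q_{\rm acc}$ is nonnegative and diagonal. This gives detailed balance.

For the lower bound, keep only the term with $l=l(x)$ and $l'=l(x')$, and apply \eqref{eq:level}. Under the last hypothesis, $\mathcal R(x,\cdot)\ge(w\gamma/C)\Pi$ on the support of $f$. The convergence rate follows from this minorization.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:complete}}

\begin{proof}
\textbf{1) Construction of the certificate.} For $x\in\Theta$ and $0\le l\le n$, let $f_{l,x}$ have weight $2^n$ at $\circ$, weight $2^{n-l}$ at $x$, and weight zero elsewhere. Write $\Q_{l,x}$ for the kernel of the given rule on this target. An invariant kernel on two states is reversible, so
\begin{equation}\label{eq:two}
\Q_{l,x}(\circ,x)=2^{-l}\Q_{l,x}(x,\circ).
\end{equation}
Let $\sV_l(x)$ run the rule from $x$, answer its evaluations according to $f_{l,x}$, and accept if the result is $\circ$. Then $v_l(x)=\Q_{l,x}(x,\circ)$.

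The circuit $\sP_l$ draws $i$ uniformly from $\{1,\ldots,T\}$ and runs the rule from $\circ$. It answers $2^n$ at $\circ$, answers $2^{n-l}$ at the $i$th distinct state of $\Theta$ that is evaluated, and answers zero elsewhere. If the rule returns this $i$th state, so does $\sP_l$. Otherwise $\sP_l$ fails.

Fix $x$ and $i$. The executions in which $\sP_l$ returns $x$ are exactly the executions on $f_{l,x}$ that return $x$ after evaluating it as the $i$th distinct state. Summing over $i$ shows that $T\,\pr(\sP_l=x)$ is the probability that the rule, started from $\circ$ on $f_{l,x}$, both evaluates and returns $x$.

An execution that returns $x$ without evaluating it would occur with the same probability on the target $2^n\delta_\circ$. Validity on that target forces this probability to be zero. Therefore $T\,\pr(\sP_l=x)=\Q_{l,x}(\circ,x)$. By \eqref{eq:two}, identity \eqref{eq:cert} holds with $M=T$. Since $n\le b\le S$, all these circuits have size polynomial in $S$.

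\textbf{2) Strength.} Let $\mathcal D$ be the set of $x$ in the support of $q$ with $v_{l(x)}(x)<\psi/4$, and let $\B$ be the rest of the support. Put $c(x)=2^{n-l(x)}$ and $\delta=\psi/(4T)$. Form a random set $R$ by including each element of $\mathcal D$ independently with probability $\delta$. Let $f_R$ have weight $2^n$ at $\circ$, weight $c(x)$ at each $x\in R$, and weight zero elsewhere. By \eqref{eq:level}, its posterior is at most $2q_\circ$. With $\Q_R$ the corresponding kernel, define
\[
W=\sum_{x\in R}c(x),\qquad Y=\sum_{x\in R}c(x)\Q_R(x,\circ).
\]
We have $W\le2^n$, so $\Pi(\Theta)=W/(2^n+W)\le1/2$. If $\Pi(\Theta)>\mu$, the hypothesis gives $Y\ge\psi W$. Otherwise $W\le\mu2^{n+1}$. In both cases,
\begin{equation}\label{eq:Ylow}
Y\ge\psi\,(W-\mu2^{n+1}).
\end{equation}

Now condition on $x\in R$, and couple the runs from $x$ on $f_R$ and on $f_{l(x),x}$. They agree unless the second run evaluates a state of $R\setminus\{x\}$. That run is independent of $R\setminus\{x\}$, so the event has probability at most $T\delta=\psi/4$. Hence $\E Y\le(\psi/2)\E W$, and \eqref{eq:Ylow} gives $\E W\le\mu2^{n+2}$. By \eqref{eq:level}, $\E W\ge\delta2^{n-1}q(\mathcal D)$. It follows that $q(\mathcal D)\le8\mu/\delta=32T\mu/\psi$.

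\textbf{3) The graph jump.} Under $q_\circ$, the level of $x\in\Theta$ is $l(x)+1$, and the level of $\circ$ is $1$. We build a certificate for $q_\circ$. At level $0$, always fail and always reject. At level $l+1$, use $\sV_l$ on $\Theta$, and run $\sP_l$ with probability $1/2$. With the remaining probability, fail, except that at level $1$ we return $\circ$ with conditional probability $1/T$. The state $\circ$ is accepted at level $1$ and rejected at the other levels.

This certificate has overhead $T$, and strength $\psi/4$ on $\B\cup\{\circ\}$. Theorem~\ref{thm:jump}, with $n+1$ in place of $n$, completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:gap}}\label{app:gap}

We use the theorem of \citet{goldreich1989} in the following form; see also \citet[Section 3.5]{odonnell2014}. For $\phi:\F_2^p\to\{-1,1\}$, let $\hat\phi(x)=\E_h\,\phi(h)(-1)^{h\cdot x}$ with $h$ uniform. Given $\tau>0$ and query access to $\phi$, a randomized algorithm runs in time polynomial in $p$ and $1/\tau$, and returns a list of at most $4/\tau^2$ strings. With probability at least $1/2$, the list contains every $x$ with $|\hat\phi(x)|\ge\tau$.

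\begin{proof}
\textbf{1) A short description of each level.} Let $m=2^{\lceil\log_2(n+1)\rceil}$ and $M=4m<8(n+1)$. Fix $l$, and let $L$ be a uniform affine map from $\F_2^{l+1}$ to $\F_2^n$. Its values are uniform and pairwise independent. If $q(x)\ge2^{-l}$, the number of $u$ with $G\{L(u)\}=x$ has mean at least $2$, and variance at most its mean. By Chebyshev's inequality, it is zero with probability at most $1/2$.

There are at most $2^n$ such $x$, and $m\ge n+1$. So some choice of $m$ affine maps reaches all of them. Fixing these maps gives a circuit $F_l$, of size polynomial in $s$, with $d=l+1+\log_2m$ input bits, whose range contains every $x$ of level $l$. Put $k=d+1$, so that $2^k=M2^l$, and define
\begin{equation}\label{eq:Gamma}
\Gamma_l(H,u)=\big(H,\,HF_l(u)\big),\qquad H\in\F_2^{k\times p},\ u\in\F_2^d .
\end{equation}
The output of $\Gamma_l$ is one bit longer than its input.

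\textbf{2) (i) implies (ii).} We follow the reconstruction argument of \citet{hirahara2020}. Apply (H) to $\Gamma_l$. We obtain a polynomial-size circuit $D$ that accepts a fraction at least $\alpha$ of all pairs $(H,j)$, with $1/\alpha$ polynomial in $s$. It satisfies $D(H,Hx)=0$ for every $H$ and every $x$ of level $l$.

Fix such an $x$. Let $\lambda_i$ be the mean of $D(H,j)$ when $H$ is uniform, the first $i$ bits of $j$ are those of $Hx$, and the other bits are uniform. Then $\lambda_0\ge\alpha$ and $\lambda_k=0$.

Define $\mathsf D$ on input $(H,j)$ as follows. Draw $i$ uniformly from $\{1,\ldots,k\}$, and draw uniform bits $\xi_i,\ldots,\xi_k$. Let $H^{h}$ be $H$ with row $i$ replaced by $h$, and put
\[
\phi(h)=(-1)^{\xi_i}\big[1-2D\{H^h,(j_1,\ldots,j_{i-1},\xi_i,\ldots,\xi_k)\}\big].
\]
Run the Goldreich--Levin algorithm on $\phi$ with $\tau=\alpha/k$. Return a uniform element of its list, or an arbitrary state if the list is empty.

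Suppose $j=Hx$. Let $D_+$ and $D_-$ be the values of $D$ above when $\xi_i$ equals $h\cdot x$ and when it does not. The average of $\phi(h)(-1)^{h\cdot x}$ over $\xi_i$ is $D_--D_+$. Given $i$, we have $\E D_+=\lambda_i$ and $\E(D_++D_-)/2=\lambda_{i-1}$. Therefore
\[
\E\hat\phi(x)=\frac2k\sum_{i=1}^k(\lambda_{i-1}-\lambda_i)\ge2\tau .
\]
Since $\hat\phi(x)\le1$, we have $\hat\phi(x)\ge\tau$ with probability at least $\tau$. Thus $\mathsf D$ returns $x$ with probability at least $\tau^3/8$.

Do this at every level, and apply Section~\ref{sec:code} with $\mathbb N(x)=Hx$. The resulting certificate has polynomial size, overhead $M$, and inverse-polynomial strength on the whole support of $q$. Theorem~\ref{thm:jump} gives (ii).

\textbf{3) (ii) implies (iii).} If $\Pi\le2q$, then $\Q(x,\cdot)\ge s^{-a}\Pi/2$ on the support of $f$. Hence $\psi_0\ge s^{-a}/4$.

\textbf{4) (iii) implies (i).} Let $\Gamma:\{0,1\}^n\to\{0,1\}^{n+1}$ have size $s$. We may assume that $s$ is large, since for bounded $s$ the complement of the range has a circuit of bounded size. Let $G$ consist of $s$ independent copies of $\Gamma$, so it has $ns$ seed bits and $ns+s$ output bits.

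Apply (iii) to $G_\circ$, and then Theorem~\ref{thm:complete} with $\mu=0$. We obtain a certificate for $G$ whose size, overhead $T$ and inverse strength $1/\sigma$ are all polynomial in $s$. Run $\sV_l$ at a uniform level $l$, and let $v(x)$ be the acceptance probability. On the range of $G$, we have $v\ge\rho$, where $\rho=\sigma/(ns+1)$. Summing \eqref{eq:cert} over $x$ gives $\sum_xv(x)\le T2^{ns}$. So the mean of $v$ on a uniform string is at most $T2^{-s}\le\rho/4$. Replace the coin gates by fair bits, so that $v$ changes by at most $\rho/8$.

Let $\nu$ be any distribution on the range of $\Gamma$, and let $U$ be uniform on $\{0,1\}^{n+1}$. The mean of $v$ under $\nu^{\otimes s}$ exceeds its uniform mean by at least $\rho/2$. Change the $s$ blocks from $\nu$ to uniform one at a time. One of these changes lowers the mean by at least $\alpha=\rho/(2s)$. Fixing the other blocks and the random bits suitably gives a deterministic circuit $D$ with
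\[
\E_{y\sim\nu}D(y)-\E D(U)\ge\alpha .
\]
Its size is bounded by a polynomial in $s$ that does not depend on $\nu$.

We finish with a minimax argument, as in \citet{barak2003}. By von Neumann's theorem, there is a distribution over such circuits under which $D(y)-\E D(U)$ has mean at least $\alpha$, for every $y$ in the range. By Hoeffding's inequality and a union bound, some average $\bar D$ of $O(n/\alpha^2)$ of these circuits satisfies
\[
\bar D(y)\ge\zeta:=\E\bar D(U)+\alpha/2\qquad\text{for every } y \text{ in the range of }\Gamma .
\]
The set $\{y:\bar D(y)<\zeta\}$ has a polynomial-size circuit and avoids the range. Since $\zeta\le1$, Markov's inequality shows that its density is at least $\alpha/(2\zeta)\ge\alpha/2$. This proves (H).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:trap}}

\begin{proof}
\textbf{1) A random target.} Put $c(x)=2^{n-l(x)}$ on the support of $q$, and $c(x)=0$ elsewhere. By \eqref{eq:level}, $\bar c=\sum_xc(x)$ lies in $(2^{n-1},2^n]$, and $c(x)/\bar c\le2q(x)$. Let $\delta=1/N$ and $\kappa=1+(n+1)\delta$.

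Include each $x\in\Theta$ in $R$ independently with probability $\delta$. Let $f_R(\circ)=2^n$ and $f_R(x)=c(x)1(x\in R)$. Then $\Pi\le2q_\circ$ and $\Pi(\Theta)\le1/2$. The normalizing constant is at most $2^{n+1}$, so $\Pi\ge q_\circ/2$ when $N=1$. The variable $W=\sum_{x\in R}c(x)$ has mean $\delta\bar c$ and is at most $\bar c$. Hence $W\ge\delta\bar c/2$ with probability at least $\delta/2$, and on this event $\Pi(\Theta)\ge\delta/8$.

Fix a valid rule with the stated bounds, and consider the following trial. Draw $x$ with probability $c(x)/\bar c$, reveal $f_R(x)$, and run the rule from $x$. The trial succeeds if $f_R(x)>0$ and the rule returns $\circ$. Given $R$, the success probability is
\[
\Psi=\sum_{x\in R}c(x)\Q_R(x,\circ)/\bar c\ \ge\ \Phi(\Theta).
\]
We bound a high moment of $\Psi$ through repeated trials, a standard device for handling advice; see \citet{impagliazzo2010}. The moment $\E\Psi^k$ is the probability that $k$ trials all succeed, when they share $R$ and are otherwise independent.

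\textbf{2) One trial, given the earlier ones.} Condition on the record of fewer than $k$ trials. It reveals $f_R$ on a set $B\subset\Theta$ of at most $k(S+1)$ states. Outside $B$, the weights are still independent and have their original laws.

Define an auxiliary target $\tilde f$ that agrees with $f_R$ on $B\cup\{\circ\}$. At every other state, independently, let it equal $0$ with probability $1/\kappa$, and equal each of $1,2,4,\ldots,2^n$ with probability $\delta/\kappa$. Given the record, this target can be simulated without reference to $G$. Put
\[
g(x)=\E\big[1\{\tilde f(x)>0\}\,\Q_{\tilde f}(x,\circ)\big].
\]
At each state outside $B$, every value is at most $\kappa$ times as likely under $f_R$ as under $\tilde f$. A trial inspects at most $T+1$ states. Therefore its conditional probability of success is at most $2\kappa^{T+1}\E_{x\sim q}\,g(x)$.

The rule is also valid on $\tilde f$, so $\sum_{x\in\Theta}\tilde f(x)\Q_{\tilde f}(x,\circ)\le\tilde f(\circ)=2^n$. Positive weights are at least $1$. Hence $\sum_xg(x)\le2^n$, and the uniform mean of $g$ is at most $2^{-n}$.

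Furthermore, $g(x)$ is the acceptance probability of a circuit. That circuit stores the weights on $B$, runs the rule from $x$, and draws the other weights when they are first requested. Its size is polynomial in $S$, $n$, $N$ and $k$. Provided that this size is within the assumed bound, pseudorandomness gives $\E_{x\sim q}\,g(x)\le2^{-n}+\eta$. Testing for one fixed output of $G$ shows that $\eta\ge2^{-n}-2^{-2n}\ge2^{-n-1}$. So the conditional probability of success is at most $\omega=6\eta\kappa^{T+1}$.

\textbf{3) All rules at once.} Step 2 gives $\E\Psi^k\le\omega^k$, and so $\pr(\Psi>2\omega)\le2^{-k}$. There are $2^{O(S\log S)}$ rules of size at most $S$. Choose $k=O(S\log S+\log N)$ so that their number times $2^{-k}$ is less than $\delta/2$. With this $k$, the circuits in step 2 have size at most $(S+n+N)^{c_0}$ for an absolute constant $c_0$. Hence some $R$ satisfies both $\Pi(\Theta)\ge\delta/8$ and $\Psi\le2\omega$ for every valid rule under consideration.
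\end{proof}

\subsection{Proof of Theorem~\ref{thm:owf}}

\begin{proof}
\textbf{1) (i) implies (ii).} Take $M$, $F_l$, $d$, $k$ and $\Gamma_l$ from step 1 of Section~\ref{app:gap}. By (O), a circuit of size polynomial in $s$ and $J$ inverts $\Gamma_l$ with failure probability at most $1/J'$, where $J'=4M(n+1)J$. On input $(H,j)$, let $\mathsf D$ run this circuit and return $F_l(u')$, with $u'$ the last $d$ bits of the result.

For $x$ of level $l$, let $\varepsilon(x)$ be the probability that inversion fails on $(H,Hx)$, with $H$ uniform. The range of $F_l$ has at most $2^d$ elements. So the probability that another element has the same projection as $x$ is at most $2^{d-k}=1/2$. If inversion succeeds and there is no such element, $\mathsf D$ returns $x$. Thus $v_l(x)\ge1/4$ whenever $\varepsilon(x)\le1/4$.

Each $x$ of level $l$ has a preimage under $F_l$, so the sum of $2^{-d}\varepsilon(x)$ over these states is at most $1/J'$. At most $2^{d+2}/J'$ of them have $\varepsilon(x)>1/4$, and each has $q(x)<2^{1-l}$. Since $2^{d-l}=M/2$, their total probability under $q$ is at most $4M/J'$. Summing over the levels, the certificate has strength $1/4$ on a set of probability at least $1-1/J$. Theorem~\ref{thm:jump} and $M<8(n+1)$ give (ii).

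\textbf{2) (ii) implies (iii).} Apply (ii) with $4J$ in place of $J$, and write $\gamma=1/\{256(n+1)^3\}$. If $\Pi\le2q$, then $\Pi(\B^c)\le1/(2J)$. For $1/J<\Pi(A)\le1/2$, it follows that
\[
\Phi(A)\ge(\gamma/2)\,\Pi(A\cap\B)\,\Pi(A^c\cap\B)\ge\gamma\,\Pi(A)/16 .
\]
The graph jump uses two evaluations, so (iii) holds.

\textbf{3) (iii) implies (i).} Suppose that (iii) holds with constant $a$, and that (O) is false. For a constant $c$ to be chosen, (P) supplies a length-doubling $G$ of size $s_0$ that is $(s_0^c,s_0^{-c})$-pseudorandom. Let $s=O(s_0)$ be the size of $G_\circ$, and set
\[
J=\{18(n+1)s^a\}^a,\qquad T=s^aJ^{1-1/a},\qquad N=(n+1)(T+1),\qquad S=(sJ)^a .
\]
Then $J=18(n+1)T>8N$. All four numbers are bounded by a power of $s_0$ that does not depend on $c$. For large $c$, Theorem~\ref{thm:trap} therefore applies. It gives a target with $\Pi\le2q_\circ$ and $1/J<\Pi(\Theta)\le1/2$, on which every rule allowed by (iii) has $\Phi(\Theta)\le12\exp(1)s_0^{-c}$. But (iii) requires $\Phi(\Theta)\ge1/(JS)$ for one of these rules. This is a contradiction when $c$ is large.
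\end{proof}

\subsection{Proof of Theorem~\ref{thm:explicit}}

The proof switches between an invertible and a singular matrix, as for the lossy functions of \citet{peikert2008}. Step 2 is the soundness argument for the subspace proofs of \citet{jutla2013} and \citet{kiltz2015}.

\begin{proof}
\textbf{1) A singular instance.} Generate the instance in the same way, but with $a_1,a_2$ uniform and $a_3=a_1a_2$. The density and $Z$ do not depend on $A$. Given $[a_1,a_2,a_3]_1$, one can draw $k$ and write down both circuits. A uniform triple gives an invertible $A$ with probability $1-1/r$. Hence, by the assumption in $\mathbb G_1$, the values of $\E\,\Q(\circ,\Theta)$ in the original and singular instances differ negligibly. It suffices to treat the singular instance.

Let $\beta=(-a_2,1)^{\rm T}$, so that $\beta^{\rm T}A=0$. Let $\Theta_1$ consist of the states $([x]_1,[t]_1)$ with $t=k^{\rm T}x$ and $\beta^{\rm T}x\ne0$, and let $\Theta_0=\Theta\setminus\Theta_1$. Then $\Pi(\Theta_0)=1/(2r)$. Approximate invariance gives
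\begin{equation}\label{eq:line}
\Q(\circ,\Theta_0)\le2\{\Pi(\Theta_0)+\eta\}=1/r+2\eta .
\end{equation}

\textbf{2) The set $\Theta_1$ is reached with negligible probability.} Write $\xi=\E\,\Q(\circ,\Theta_1)$. Given a challenge $[u,u',u'']_2$, draw $a_1$, $a_2$ and $k_0\in\mathbb Z_r^2$ uniformly, and define $k=k_0+u\beta$ implicitly. This $k$ is uniform and independent of $A$. We can compute $[k]_2$ from $[u]_2$, and $k^{\rm T}A=k_0^{\rm T}A$ is known. So we can write down a correctly distributed singular instance and run the algorithm from $\circ$.

Membership of its output $([x]_1,[t]_1)$ in $\Theta_1$ can be checked efficiently. On that event, put $y=\beta^{\rm T}x\ne0$. We can compute both $[y]_1$ and $[t-k_0^{\rm T}x]_1=[uy]_1$. Accept the challenge if the output is in $\Theta_1$ and
\[
e([y]_1,[u'']_2)=e([uy]_1,[u']_2).
\]
This equality holds exactly when $u''=uu'$. The acceptance probability is therefore $\xi$ when $u''=uu'$, and $\xi/r$ when $u''$ is independent. By the assumption in $\mathbb G_2$, $\xi$ is negligible. Combining this with \eqref{eq:line} proves the theorem.
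\end{proof}

\end{document}
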